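# Statistical Query Limits of Clustered Sparse Recovery under Random Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear inverse problems with a common support of size $D$ are identifiable from $N=D+1$ measurements per task once their dictionaries and coefficients are slightly perturbed. If the tasks share one dictionary, the support can also be found efficiently. We show that for statistical query algorithms this does not extend to task-specific dictionaries, even with known clusters and nearly orthogonal coefficient rows.

Let each dictionary have $M\ge N^2$ columns, let the perturbations be Gaussian of size $\alpha$, and let the active columns have singular values in $[1-\rho,1+\rho]$. Suppose that $N=D+1$, $\rho\ge M^{-1/25}$ and $\rho^D\le\alpha\le M^{-32}$, with bounded coefficients and noise variance $\alpha^5$. Then the statistical query cost of finding the support is $M^{\Omega(d_*)}$, where $d_*=\log(1/\alpha)/\log(1/\rho)$. A least-squares extension of MUSIC succeeds with $M^{O(d_*)}$ tasks and operations, with or without this noise. For fixed $\rho$, $M=N^3$, $\alpha=M^{-32}$ and any inverse polynomial noise, the lower bound remains superpolynomial whenever $N/D\to1$.

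## 1 INTRODUCTION

In multi-task sparse estimation, a cluster of $L$ tasks is observed through

$$y_j=\Phi_{j,S}\,\bar x_j+\epsilon_j,\qquad j=1,\dots,L. \tag{1}$$

Here $\Phi_j\in\mathbb R^{N\times M}$ is a known dictionary, $S$ is an unknown common support of size $D<N<M$, and $\epsilon_j\sim\mathcal N(0,\nu I)$ is independent noise. The nonzero coefficients form $\bar X=[\bar x_1,\dots,\bar x_L]$.

Wang et al. (2015) support their clustered sparse Bayesian learning algorithm (C-SBL) with several statements about the noiseless case. Their Lemma 1 concerns arbitrary data subjected to small continuous perturbations. We use its Gaussian form

$$\Phi_j=A_j+\alpha R_j,\qquad \bar x_j=a_j+\alpha r_j, \tag{2}$$

where $0<\alpha\le1$, the *centers* $(A_j,a_j)$ are arbitrary, and $R_j,r_j$ have independent standard normal entries. The lemma says that the true coefficients are the unique sparsest solution whenever $D<N$.

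Their Theorem 2 concerns computation. Suppose the cluster is known, all tasks use one dictionary of spark $N+1$, and

$$\inf_{\Psi>0\ \text{diagonal}}\kappa\big(\Psi\bar X\bar X^\top\Psi\big)<N/D, \tag{3}$$

where $\kappa$ is the condition number. Then their cost has a unique stationary point, which gives the true solution. The shared dictionary is assumed for simplicity, while their model and experiments use task-specific ones. The natural improvement would combine the two statements into efficient recovery under (2) for all $D<N$, given the clusters and enough tasks.

Earlier results make this plausible. With a shared full-spark dictionary, MUSIC succeeds at $N=D+1$ whenever $\bar X$ has full row rank (Feng & Bresler, 1996; Davies & Eldar, 2012). With independent Gaussian dictionaries and independent zero-mean coefficients, thresholding finds the support from enough tasks (Baron et al., 2009; Ramesh et al., 2019). Heckel & Bölcskei (2012) allow deterministic task-specific dictionaries, but need zero-mean independent coefficients and an average incoherence condition. Aigner-Horev et al. (2025) treat $\ell_1$ recovery with one perturbed dictionary, at the usual compressive sensing number of measurements.

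None of these covers arbitrary centers near $N=D+1$. Worst-case hardness (Natarajan, 1995) does not settle the question either, since perturbation can make hard instances easy (Spielman & Teng, 2004). We know of no earlier lower bound that survives (2) with unlimited tasks and noise far below the perturbation.

Section 2 explains what a hard instance must achieve, and Section 3 builds one. Section 4 derives an algorithm. Section 5 states the results, whose proofs follow the references. Our contributions are:

- A lower bound under (2) for statistical query algorithms, at very small positive noise and with $N-D$ small relative to $D$. With high probability, the instances satisfy (3) and have well-conditioned active columns.
- A proof that, even without noise, a measurement vector and any small set of columns reveal almost nothing about the support in these instances.
- A recovery algorithm for all $D<N$, given bounded coefficients, well-conditioned active columns, small noise and sufficiently many tasks. Its exponent matches the lower bound up to a constant factor in the range given in the abstract.

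## 2 MOTIVATING PRINCIPLES

Without perturbation, condition (3) says nothing about difficulty. Given one problem $y=\Phi x$, put $\Phi_j=\Phi\Delta_j$ and $x_j=\Delta_jx$, where the $\Delta_j$ are diagonal sign matrices taken from a Hadamard matrix. The coefficient rows are orthogonal, yet every task is a copy of the original.

Perturbing the coefficients destroys this example. The $y_j$ then span the range of $\Phi_S$, and MUSIC applies. Any construction faces the same danger, because (2) creates correlations between $y_j$ and the active columns. Polynomially many tasks can expose an effect of order $\alpha^C$ when $\alpha$ is inverse polynomial. We want $\nu$ far below $\alpha^2$, so noise cannot be used to hide these effects.

We now fix some terms. Throughout, $q=N-D$, $0<\rho<1$, implied constants are absolute, and $M$ exceeds an absolute constant. A task is **$\rho$-regular** if the singular values of $\Phi_{j,S}$ lie in $[1-\rho,1+\rho]$ and $\|\bar x_j\|_2\le M$. An algorithm **localizes** $S$ if it returns $\hat S\supseteq S$ with $|\hat S|<N$. When $\nu=0$ this is equivalent to exact recovery, since every $\Phi_j$ has full spark almost surely.

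For the lower bound, the centers are drawn independently from one distribution, so the tasks are independent samples from a law $P_S$. A **statistical query** (SQ) of tolerance $\lambda\le1$ is a function $\xi(\Phi,y)\in[-1,1]$, answered by any number within $\lambda$ of its mean (Kearns, 1998). Queries may be adaptive and arbitrarily expensive to evaluate. The *cost* of $K\ge1$ queries is $K/\lambda$.

This models methods that combine tasks by averaging. With known clusters, the C-SBL variance update averages per-task posterior second moments. It is a batch of such queries when those moments are bounded and the average is used to finite precision.

A hard instance therefore has to meet three requirements:

1. The vector $y$ must lie exactly in the span of the active columns.
2. No small group of columns may show this dependence.
3. The resulting law must be, up to negligible error, a Gaussian perturbation of a distribution of centers.

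## 3 MODEL DESCRIPTION

Fix integers $\tau\ge1$ and $m\ge2$ with

$$4q\tau\le D,\qquad D+4q\tau(m-1)\le M,\qquad \alpha\le\rho^{2\tau}M^{-16}. \tag{4}$$

Put $t=2\tau$, $\sigma=\rho(1-1/t)$, $\gamma=\rho^tM^{-6}$ and $\beta=\gamma M^{-2}$. Then $\sigma^t\ge\rho^t/4$ and $\alpha\le\gamma M^{-10}$.

**Templates:** We hide a sum of angles, in the spirit of parity problems (Blum et al., 1994) and continuous learning with errors (Bruna et al., 2021). The sum is encoded by a path in a linear system, a device that goes back to Valiant (1979).

A *slot* is a pair $(b,k)$, where $b\le q$ is its *chain* and $k\le t$ its *layer*. Divide the rows into $q$ *root* rows, one per chain, and $D$ *inner* rows. Each slot owns two inner rows and $m$ *candidate* pairs of columns. Each of the other $D-2qt$ inner rows has one *fixed* column, whose template is the corresponding coordinate vector. Any remaining columns are *spare*.

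The family $\mathcal F$ consists of the $m^{qt}$ supports made of all fixed columns and one candidate per slot.

Each candidate carries an angle $\vartheta\in\mathbb T=\mathbb R/2\pi\mathbb Z$. In slot $(b,k)$, its template has $I_2$ in the rows of that slot and $-\sigma\,\mathrm{Rot}(\vartheta)$ in the rows of slot $(b,k-1)$, where $\mathrm{Rot}$ is a plane rotation. For $k=1$ the latter block is replaced by its second row, $-\sigma(\sin\vartheta,\cos\vartheta)$, placed in root row $b$. All other entries vanish. The template $y^0$ equals $(1,0)^\top$ in each slot $(b,t)$ and is zero elsewhere.

For $S\in\mathcal F$, let $\theta\in\mathbb T^{q\times t}$ be the selected angles, $B(\theta)$ the $N\times D$ active template, and $\Theta_b=\sum_k\theta_{bk}$. The inner rows of $B(\theta)x=y^0$ have a unique solution $x^0$, whose block in slot $(b,k)$ is

$$\sigma^{t-k}\,\mathrm{Rot}(\theta_{b,k+1}+\dots+\theta_{bt})\,(1,0)^\top .$$

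Root row $b$ of $B(\theta)x^0$ is therefore $-\sigma^t\sin\Theta_b$. Conditioning uniform angles on $\Theta=0$ would meet the first two requirements, but not the third.

**Masking:** Next we add a *mask* $\omega=(E,e)$, which will be much larger than $\alpha$:

$$\Phi_S=B(\theta)+E,\qquad y=y^0+e.$$

Write $e_b$ for the entry of $e$ in root row $b$, and $H$ for the inner rows of $\Phi_S$. Let $\mathcal P$ be the set of complex masks whose entries have modulus below $\gamma$. For functions of $\theta$, define

$$\|u\|_{\mathcal A}=\sum_n|\hat u(n)|,\qquad \|u\|_*=\sum_n|\hat u(n)|\exp(\|n\|_1/t),$$

where $n$ ranges over $\mathbb Z^{q\times t}$. Both are Banach algebra norms that dominate the supremum norm.

**Lemma 1.** *For $\omega\in\mathcal P$ we have $\det H=1+O(M^{-3})$, and the solution $x$ of the inner rows of $\Phi_Sx=y$ satisfies $\|x\|_\infty\le2$. There are functions $\psi_b(\theta,\omega)$ with $\|\psi_b\|_*\le\eta=O(M^{-4})$, holomorphic in $\omega$ for this norm and real for real $\omega$, such that root row $b$ of $\Phi_Sx-y$ equals*

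$$\sigma^t(\sin\psi_b-\sin\Theta_b).$$

*Among the root entries of $e$, the function $\psi_b$ depends only on $e_b$, and $\partial\psi_b/\partial e_b=-\sigma^{-t}/\cos\psi_b$.*

For real $\omega\in\mathcal P$, consider the measure

$$\mu_\omega(d\theta)=\delta\big(\Theta-\psi(\theta,\omega)\big)\,d\theta,$$

where $d\theta$ is normalized Haar measure and the Dirac function on $\mathbb T^q$ is normalized accordingly. On its support, $y=\Phi_Sx$ exactly. The mask biases small groups of angles, but the bias can be removed completely.

**Lemma 2.** *There is a function $h_\omega(\theta)=1+O(M^{-2})$, holomorphic in $\omega\in\mathcal P$, with the following property. For each real $\omega\in\mathcal P$, $h_\omega\mu_\omega$ is a probability measure under which the angles in any $\tau-1$ layers are independent and uniform.*

Correcting approximate local independence through Fourier coefficients is an idea of Alon et al. (2003). Here the correction must also stay on a curved constraint set and be holomorphic in the mask.

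**Task Distributions:** In the *reference experiment*, all candidate angles are independent and uniform. Every entry of $y^0$ and of the templates of non-spare columns receives an independent $\mathcal N(0,\beta^2)$ mask, conditioned on $(-\gamma,\gamma)$. Spare columns have independent $\mathcal N(0,\alpha^2)$ entries.

The *ideal experiment* for $S$ differs in one respect: given the masks, the selected angles are drawn from $h_\omega\mu_\omega$. Its coefficient vector $\bar x$ is the $x$ of Lemma 1.

**Lemma 3.** *For every $S\in\mathcal F$ there is a distribution of centers, with $\|a\|_\infty\le2$, such that the pair $(\Phi,\bar x)$ generated by (2) is within total variation distance $e^{-M^3}$ of the ideal experiment.*

Finally, in every experiment we add the noise $\epsilon$ and multiply each column, together with its coefficient, by an independent random sign. By Gaussian symmetry these signs can be absorbed into the centers. Let $P_0$ be the resulting law of $(\Phi,y)$ in the reference experiment, and $P_S$ the law obtained from Lemma 3. Thus $P_S$ follows (1) and (2) exactly.

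## 4 ALGORITHM DERIVATION

MUSIC learns one matrix that annihilates the active columns. With task-specific dictionaries, we learn a function that sends each dictionary to such a matrix. Let

$$d=\left\lceil\frac{\log(M^7/\alpha^2)}{\log(1/\rho)}\right\rceil,\qquad 
Q_c(\Phi)=\sum_{k=0}^d\ \sum_{i_1,\dots,i_k}c_{i_1\dots i_k}\,\phi_{i_1}\phi_{i_1}^\top\cdots\phi_{i_k}\phi_{i_k}^\top, \tag{5}$$

where the $\phi_i$ are the columns of $\Phi$ and the empty product is $I$. This family has at most $2M^d$ parameters. For every $S$, it contains all polynomials of degree at most $d$ in $\Phi_S\Phi_S^\top$.

Using $L=M^{3d+3}$ tasks, solve the linear least-squares problem

$$\hat c\in\arg\min_c\ \frac1L\sum_j\Big[\|Q_c(\Phi_j)y_j\|_2^2+\big(\operatorname{tr}Q_c(\Phi_j)-1\big)^2\Big]. \tag{6}$$

The trace term rules out the zero matrix. With $Q_j=Q_{\hat c}(\Phi_j)$, return

$$\hat S=\big\{i:\ \|Q_j\phi_{j,i}\|_2\le\alpha M^{-3}\ \text{for all but at most } L/(4N)\text{ tasks}\big\}. \tag{7}$$

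Both steps use the tasks only through averages, and neither needs $D$. The coefficient perturbation forces a matrix that nearly annihilates $y_j$ to nearly annihilate every active column. The dictionary perturbation prevents it from doing so for $N$ columns at once.

## 5 ANALYSIS

**Lower Bound:** Our main result describes the laws built in Section 3.

**Theorem 1.** *Assume (4).*

*(a) For every $S\in\mathcal F$, a task is $\rho$-regular with probability at least $1-e^{-M^3}$. If $L\ge M^6\alpha^{-4}$, then (3) holds with probability $1-O(M^{-2})$.*

*(b) For every $\nu\ge0$, every $S\in\mathcal F$ and every set $I$ of fewer than $\tau$ columns, the laws of $(\Phi_I,y)$ under $P_S$ and $P_0$ are within total variation distance $e^{-M^3}$.*

*(c) Suppose also that $m\ge8q$, $m^\tau\ge M^8$ and $\nu\ge m^{-2\tau}$. Let $S$ be uniform in $\mathcal F$. There is a valid oracle against which every algorithm making $K\ge1$ queries of tolerance $\lambda$ localizes $S$ with probability at most*

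$$\frac{6K}{\lambda}\left(\frac{4q}{m}\right)^{\tau/2}.$$

Part (c) needs some noise, because one unrestricted query could solve a noiseless task by exhaustive search. It does extend to $\nu=0$, with 12 in place of 6, for queries whose Lipschitz constant in $y$ is at most $\lambda m^\tau/(2\sqrt N)$. Noise of variance $m^{-2\tau}$ changes the mean of such a query by at most $\lambda/2$.

**Upper Bound:** The algorithm of Section 4 needs no assumption on the centers of the inactive columns.

**Theorem 2.** *Let $D<N$, $\nu\le\alpha^4M^{-14}$ and $L=M^{3d+3}$, with $d$ as in (5). For arbitrary centers, the probability that all $L$ tasks are $\rho$-regular and (7) fails to localize $S$ is at most $e^{-M}$. The algorithm uses $M^{O(d)}$ arithmetic operations.*

**Comparing the Exponents:** Recall that $d_*=\log(1/\alpha)/\log(1/\rho)$. Below, an SQ algorithm is called successful if it localizes $S$ with probability at least $1/2$ on the instances of Theorem 1.

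**Corollary 1.** *(i) Let $N=D+1$, $M\ge N^2$, $\rho\ge M^{-1/25}$, $\rho^D\le\alpha\le M^{-32}$ and $\nu=\alpha^5$. The support of $\rho$-regular tasks can be found, in the sense of Theorem 2, with $M^{O(d_*)}$ tasks and operations. Every successful SQ algorithm has cost $M^{\Omega(d_*)}$.*

*(ii) Fix $\rho$ and $C>0$, and let $M=N^3$, $\alpha=M^{-32}$ and $\nu\ge M^{-C}$. If $N/D\to1$, every successful SQ algorithm has cost superpolynomial in $M$.*

*Proof.* Take $m=\lfloor M/D\rfloor$ and $\tau=\min\{\lfloor D/(4q)\rfloor,\lfloor d_*/4\rfloor\}$. Then $\rho^{2\tau}\ge\sqrt\alpha$, and (4) holds.

In (i), $800\le d_*\le D$, so $\tau\ge d_*/5$. Also $m\ge\sqrt M$, which gives $m^\tau\ge M^8$ and $m^{-2\tau}\le M^{-d_*/5}\le\alpha^5$. Thus Theorem 1(c) applies. Theorem 2 applies because $\alpha^5\le\alpha^4M^{-14}$, and $d\le3d_*$.

In (ii), $\tau\to\infty$ and $4q/m\le4/N$. The hypotheses of Theorem 1(c) hold eventually, and the claim follows. ∎

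For fixed $\rho$ and inverse polynomial $\alpha$ in the range of (i), the two bounds meet at $M^{\Theta(\log M)}$. This includes active columns with condition number at most $1.01$. When the allowed condition number $(1+\rho)/(1-\rho)$ is large, $d_*$ is about half of it times $\log(1/\alpha)$. The exponent is thus set by the conditioning of the active dictionary, and imposing (3) on the coefficients does not lower it.

## 6 CONCLUSION

Small random perturbations make sparse tasks identifiable at $N=D+1$, and with a shared dictionary they also make recovery efficient. With task-specific dictionaries, fixed active conditioning, bounded coefficients and inverse polynomial perturbations, they give a quasi-polynomial algorithm. In the range of Corollary 1(i), no statistical query method improves its exponent by more than a constant factor, even with the clusters supplied.

The lower bound does not cover all algorithms. Lattice reduction, for example, overcomes low-degree barriers in some other noiseless problems (Zadik et al., 2022). We have also not determined how many tasks are necessary, or whether polynomial time is possible under (2) when $N\ge(1+c)D$ for a fixed $c>0$.

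## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 1

Let $C$ be the root rows of $\Phi_S$. Write $C=C_0+E_C$ and $H=H_0+E_H$, and split $e$ into $e_C$ and $e_H$. Extend $\|\cdot\|_*$ to matrices by taking the largest row sum of entry norms.

Every entry of $C_0$, $H_0^{-1}$ and $x^0$ is a constant of modulus at most one times a sine or cosine of a sum of at most $t$ distinct angles. Its norm is below 3. Hence

$$\|C_0\|_*\le6,\qquad\|x^0\|_*\le3,\qquad\|H_0^{-1}\|_*\le3M,\qquad\|E\|_*\le M\gamma.$$

The Neumann series gives $\|H^{-1}\|_*\le6M$. Therefore

$$x=x^0+H^{-1}(e_H-E_Hx^0),\qquad\|x-x^0\|_*=O(M^2\gamma).$$

Since $\|x^0\|_\infty\le1$ pointwise, $\|x\|_\infty\le2$. Since $\det H_0=1$, we have $\det H=\det(I+H_0^{-1}E_H)=1+O(M^3\gamma)$.

Define $s=\sigma^{-t}\big(C_0(x-x^0)+E_Cx-e_C\big)$. Then $Cx-e_C=\sigma^t(s-\sin\Theta)$ and $\|s_b\|_*=O(M^2\gamma\sigma^{-t})=O(M^{-4})$. Put $\psi_b=\arcsin s_b$, defined by its power series. All the series converge uniformly on $\mathcal P$, which gives holomorphy and the norm bound. The last claim follows because $x$ does not depend on $e_C$. ∎

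### B Proof of Lemma 2

**Integrating the constraint.** We use the usual change-of-variables rule for $\delta$. It may be integrated out in any $q$ variables for which the equations have at most one solution and a nonsingular Jacobian. The result is the integrand at that solution divided by the absolute Jacobian determinant. Each variable carrying Lebesgue measure in place of Haar measure adds a factor $2\pi$.

For real $\omega$,

$$\sum_{c,k}\left|\frac{\partial\psi_b}{\partial\theta_{ck}}\right|\le\sum_n|\hat\psi_b(n)|\,\|n\|_1\le t\eta. \tag{8}$$

Choose any set of chains and one angle in each, and fix all other angles. Replacing each chosen angle by its chain sum preserves Haar measure. By (8) and the contraction principle, the equations $\Theta_b=\psi_b$ for these chains have exactly one solution. Their Jacobian determinant is at least $(1-t\eta)^q\ge1/2$.

**Removing one layer.** Choose the angles of layer $k$, and call the others $\theta'$. The $\theta'$-marginal of $\mu_\omega$ has density

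$$g_k(\theta')=\det(I-J)^{-1},$$

where $J=\partial\psi/\partial\Theta$ is evaluated at the solution. We estimate $g_k$ in $\|\cdot\|_{\mathcal A}$, allowing complex $\omega$.

In the coordinates $(\theta',\Theta)$, the function $\exp(in\cdot\theta)$ is a character of $\theta'$ times $\exp(i\sum_cn_{ck}\Theta_c)$. Substitute for each $\Theta_c$ a function $z_c(\theta')$ with $\|z_c\|_{\mathcal A}\le1/(2t)$. The exponential then has norm at most $\exp(\|n\|_1/(2t))$. Since $v\exp(-v/(2t))\le t$ for $v\ge0$,

$$\|\psi_b(\theta',z)\|_{\mathcal A}\le\eta,\qquad\sum_c\|\partial_{\Theta_c}\psi_b(\theta',z)\|_{\mathcal A}\le t\eta.$$

So $z\mapsto\psi(\theta',z)$ is a contraction of this ball. Its iterates from zero are holomorphic in $\omega$ and converge uniformly. For real $\omega$, their limit is the pointwise solution above. The formula

$$g_k=\exp\sum_{j\ge1}\frac{\operatorname{tr}J^j}{j},\qquad\|\operatorname{tr}J^j\|_{\mathcal A}\le q(t\eta)^j,$$

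extends $g_k$ holomorphically to $\mathcal P$, with $\|g_k-1\|_{\mathcal A}=O(qt\eta)$.

**Correcting the marginals.** Say that a frequency $n$ *misses* layer $k$ if $n_{bk}=0$ for all $b$. Define $g$ by $\hat g(n)=\widehat{(g_k-1)}(n)$ if $k$ is the first layer that $n$ misses, and $\hat g(n)=0$ if $n$ misses none. Then $\|g\|_{\mathcal A}=O(qt^2\eta)=O(M^{-2})$. For real $\omega$,

$$\hat\mu_\omega(n)=\mathbf 1_{n=0}+\hat g(n)\quad\text{whenever $n$ misses a layer.} \tag{9}$$

Let $\Pi$ keep the frequencies that involve at most $\tau-1$ layers. This projection has norm one in $\|\cdot\|_{\mathcal A}$. The equation

$$h+\Pi(gh)=1$$

therefore has a solution $h=h_\omega$ in the range of $\Pi$, given by a Neumann series. It is holomorphic in $\omega$, and $\|h-1\|_{\mathcal A}=O(M^{-2})$. For real $\omega$ it is real, and hence positive.

If $n$ and $n'$ each involve at most $\tau-1$ layers, then $n-n'$ misses a layer. For such $n$, (9) gives

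$$\widehat{h\mu_\omega}(n)=\sum_{n'}\hat h(n')\hat\mu_\omega(n-n')=\hat h(n)+\widehat{gh}(n)=\mathbf 1_{n=0}.$$

The total mass is thus one, and the stated marginals are uniform. ∎

### C Proof of Lemma 3

We first give a local form of the classical inversion of Gaussian convolution by imaginary shifts (Hirschman & Widder, 1955). Let $\varphi_\alpha$ be the density of $\mathcal N(0,\alpha^2I)$.

**Lemma 4.** *Let $p\ge0$ be integrable on $\mathbb R^{n_0}$, let $\mathcal G\subseteq\mathbb R^{n_0}$ be closed, let $R_0>0$, and put $\varepsilon=n_0\exp(-R_0^2/2)$. Suppose that $p$ extends holomorphically to the points $z+w$ with $z\in\mathcal G$, $w\in\mathbb C^{n_0}$ and $\|w\|_\infty<4\alpha R_0$, and that $|p(z+w)-p(z)|\le p(z)/3$ for all such $z,w$. Then some function $u$ with $0\le u\le2p$ satisfies*

$$\|u*\varphi_\alpha-p\|_1\le5\varepsilon\|p\|_1+3\int_{\mathcal G^c}p.$$

*Proof.* For $k=1,2$, let $\mathcal G_k$ be the real points within sup-distance $k\alpha R_0$ of $\mathcal G$. Comparison with a nearest point of $\mathcal G$ gives $|p(z+w)-p(z)|\le p(z)$ for $z\in\mathcal G_2$ and $\|w\|_\infty\le\sqrt2\alpha R_0$.

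Let $v,v'$ be independent standard normal vectors. Define

$$u(z)=\operatorname{Re}\,\mathbb E\big[p(z+i\alpha v);\ \|v\|_\infty\le R_0\big]$$

on $\mathcal G_2$, and $u=0$ elsewhere. Then $0\le u\le2p$. Let $\tilde\varphi$ be $\varphi_\alpha$ restricted to the cube of radius $\alpha R_0$. For $z\in\mathcal G_1$,

$$(u*\tilde\varphi)(z)=\operatorname{Re}\,\mathbb E\big[p(z+\alpha(v'+iv));\ \|v\|_\infty,\|v'\|_\infty\le R_0\big].$$

The smaller event $\|v'+iv\|_\infty\le R_0$ has probability at least $1-\varepsilon$. Both this event and the law of $v'+iv$ are invariant under multiplication by unit complex scalars. By the mean value property, the event contributes exactly $p(z)$ times its probability. The rest contributes at most $2\varepsilon p(z)$. Thus $|u*\tilde\varphi-p|\le3\varepsilon p$ on $\mathcal G_1$.

Outside $\mathcal G_1$, the masses of $u*\tilde\varphi$ and $p$ are at most $2\int_{\mathcal G^c}p$ and $\int_{\mathcal G^c}p$. Replacing $\tilde\varphi$ by $\varphi_\alpha$ costs at most $2\varepsilon\|p\|_1$. ∎

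Now let $f(\omega)\propto\exp(-\sum_i\omega_i^2/(2\beta^2))$ be the mask density on the real part of $\mathcal P$. In the ideal experiment, $(\theta,\omega)$ has law

$$f(\omega)\,h_\omega(\theta)\,\delta(\Theta-\psi)\,d\theta\,d\omega.$$

Integrate out the root entries $e_b$ using Lemma 1, and then change variables from $e_H$ to $x$. The density of $(\theta,z)$, where $z=(E,x)$, becomes

$$p_\theta(z)=\Big[\prod_b2\pi\sigma^t(\cos\Theta_b)_+\Big]\,\det H\cdot f(\omega(z))\,h_{\omega(z)}(\theta), \tag{10}$$

where $\omega(z)=\big(E,\ (B(\theta)+E)x-y^0\big)$. The density is zero when $\omega(z)\notin\mathcal P$.

Fix $\theta$, and take $R_0=M^2$ and $\mathcal G=\{z:\|\omega(z)\|_\infty\le\gamma/2\}$. On $\mathcal G$, the entries of $B(\theta)+E$ and $x$ have modulus at most 2. A complex shift of size below $4\alpha R_0$ therefore changes each entry of $\omega$ by $O(\alpha M^3)$. The mask stays in $\mathcal P$, so (10) gives a holomorphic extension.

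The mask has at most $M^2$ entries, so the exponent of $f$ changes by

$$O\big(M^2\gamma\cdot\alpha M^3/\beta^2\big)=O(\alpha M^9/\gamma)=O(1/M).$$

The factors $h$ and $\det H$ remain $1+O(M^{-2})$, and the bracket in (10) is constant. Lemma 4 applies and gives functions $u_\theta$.

Integrate its error bound over $\theta$. Here $n_0\le M^2$, and $\|\omega\|_\infty>\gamma/2$ has probability at most $2M^2\exp(-M^4/8)$. The total error is $O(M^2\exp(-M^4/8))$, and normalizing $u_\theta(z)\,d\theta\,dz$ at most doubles it.

Draw $(\theta,E,x)$ from this normalized measure, and set $A_S=B(\theta)+E$ and $a=x$. Since $u_\theta\le2p_\theta$, we have $\|a\|_\infty\le2$.

Center each unselected candidate at its template, with an independent uniform angle, plus independent $\mathcal N(0,\beta^2-\alpha^2)$ entries. Center the spare columns at zero. After (2), these columns differ from the ideal experiment only in that their masks are not truncated. This costs at most $2M^2\exp(-M^4/2)$. The errors sum to less than $e^{-M^3}$. ∎

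### D Proof of Theorem 1

**Part (a).** The template $B(\theta)$ is an isometry minus $\sigma$ times a matrix of spectral norm at most one. Also $\|E\|_2\le M\gamma\le\rho/t=\rho-\sigma$, and $\|x\|_2\le2\sqrt D\le M$. Ideal tasks are therefore $\rho$-regular, and Lemma 3 gives the first claim.

Because of the random signs, $\mathbb E\bar x\bar x^\top$ is diagonal. Its diagonal entries are at least $\alpha^2$, and the entries of $\bar x$ have bounded fourth moments. For $\Psi=(L\,\mathbb E\bar x\bar x^\top)^{-1/2}$,

$$\mathbb E\|\Psi\bar X\bar X^\top\Psi-I\|_F^2=O(D^2\alpha^{-4}/L)=O(M^{-4}).$$

With probability $1-O(M^{-2})$ this norm is at most $1/(4M)$. The condition number is then at most $(4M+1)/(4M-1)<N/D$.

**Part (b).** The columns in $I$ involve fewer than $\tau$ layers. By Lemma 2, their angles are independent and uniform given all the masks. So $(\Phi_I,y)$ has the same law in the ideal and reference experiments. Now apply Lemma 3.

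**Part (c).** We use the average-correlation method (Blum et al., 1994; Feldman et al., 2017), starting with the ideal experiments.

*An enlarged observation.* Reveal all angles, together with a variable $W$ consisting of all column masks, the inner entries of $e$, and the noisy root entries $e_b+\epsilon_b$. A task can be generated from this observation without knowing $S$. It therefore suffices to treat queries of the enlarged observation.

The law of $W$ is the same in every experiment. Given $W$, the root entries $e_b$ are independent, with posterior densities $w_b$. Each $w_b$ depends only on $e_b+\epsilon_b$, so these random densities are independent.

The prior density $f_0$ of $e_b$ is at most twice the $\mathcal N(0,\beta^2)$ density. Completing the square gives

$$\mathbb E\|w_b\|_\infty=\int\sup_u f_0(u)\,\varphi_{\sqrt\nu}(v-u)\,dv\le2\sqrt{\frac{\beta^{-2}+\nu^{-1}}{2\pi}}.$$

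Since $\sigma^t/\beta\le M^8\le m^\tau$ and $\nu^{-1/2}\le m^\tau$,

$$2\pi\sigma^t\,\mathbb E\|w_b\|_\infty\le8m^\tau. \tag{11}$$

*Correlations.* Given $W$, the joint law of the selected angles and the root entries is

$$h_\omega(\theta)\,\delta(\Theta-\psi)\,d\theta\,\prod_bw_b(e_b)\,de_b. \tag{12}$$

Integrating out the root entries shows that the selected angles have a density $\ell_S$. This is the likelihood ratio against the reference experiment. Put $\Gamma(S,S')=\mathbb E_0[\ell_S\ell_{S'}]$.

Let $\bar\ell_S$ and $\bar\ell_{S'}$ be the marginal densities, given $W$, of the angles of candidates shared by $S$ and $S'$. The other angles integrate out independently, so

$$\Gamma(S,S')=\mathbb E_W\int\bar\ell_S\,\bar\ell_{S'}\le\mathbb E_W\|\bar\ell_S\|_\infty.$$

If the shared candidates occupy fewer than $\tau$ layers, Lemma 2 gives $\Gamma=1$.

In general, let $\mathcal J$ be the set of chains on which $S$ and $S'$ agree completely. In each other chain, choose one unshared angle. Integrate out $\delta$ in (12) using these angles and the variables $e_b$ for $b\in\mathcal J$.

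The equations for chains outside $\mathcal J$ do not involve those $e_b$. By (8), they determine the chosen angles uniquely, with Jacobian determinant at least $1/2$. By Lemma 1, each remaining equation has at most one solution $e_b$, with derivative of modulus at least $\sigma^{-t}$. Since $h\le2$ and the other $w_b$ integrate to one,

$$\|\bar\ell_S\|_\infty\le4\prod_{b\in\mathcal J}2\pi\sigma^t\|w_b\|_\infty.$$

By (11) and independence, $0\le\Gamma(S,S')\le4(8m^\tau)^{|\mathcal J|}$.

Now take $S,S'$ independent and uniform in $\mathcal F$, and put $\Delta=(4q/m)^{\tau/2}$. Each layer contains a shared candidate with probability at most $q/m$, independently. So at least $\tau$ layers do so with probability at most $\binom{2\tau}{\tau}(q/m)^\tau\le\Delta^2$. Each chain belongs to $\mathcal J$ independently with probability $m^{-2\tau}$. Separating the cases $\mathcal J=\emptyset$ and $\mathcal J\neq\emptyset$, and using $m\ge8q$,

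$$\mathbb E|\Gamma-1|\le4\Delta^2+4\big[(1+8m^{-\tau})^q-1\big]\le4\Delta^2+64qm^{-\tau}\le20\Delta^2.$$

*Queries.* Fix a query $\xi$, and let $\varsigma_S$ be the sign of $\mathbb E_0[\xi(\ell_S-1)]$. By Cauchy–Schwarz,

$$\mathbb E_S\big|\mathbb E_0[\xi(\ell_S-1)]\big|\le\big\|\mathbb E_S\,\varsigma_S(\ell_S-1)\big\|_{L^2}\le\big(\mathbb E|\Gamma-1|\big)^{1/2}\le\sqrt{20}\,\Delta.$$

Passing from the ideal law to $P_S$ adds at most $2e^{-M^3}$, which is negligible because $\Delta\ge M^{-M}$. Averaged over $S$, the means of $\xi$ under $P_S$ and $P_0$ thus differ by at most $5\Delta$.

Let the oracle return the $P_0$-mean whenever that answer is valid, and the true mean otherwise. Fix the algorithm's random choices and run it on the $P_0$-means. This determines $K$ queries and an output $\hat S$. By Markov's inequality, the actual run differs for at most a fraction $5K\Delta/\lambda$ of the supports.

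Finally, suppose $|\hat S|<N$ and $\hat S$ contains a member of $\mathcal F$. It has fewer than $q$ further columns, so it contains at most $2^q$ members. These form a fraction at most $(2m^{-t})^q\le\Delta$ of $\mathcal F$. The success probability is at most $5K\Delta/\lambda+\Delta\le6K\Delta/\lambda$. ∎

### E Proof of Theorem 2

**A good fit exists.** Let $T_d$ be the Chebyshev polynomial, and put

$$p_d(z)=T_d\!\left(\frac{1+\rho^2-z}{2\rho}\right)\Big/\,T_d\!\left(\frac{1+\rho^2}{2\rho}\right).$$

The denominator is $(\rho^d+\rho^{-d})/2$. Hence $p_d(0)=1$, and $|p_d|\le2\rho^d\le2\alpha^2M^{-7}$ on $[(1-\rho)^2,(1+\rho)^2]$.

Choose $c^*$ so that $Q_{c^*}(\Phi)=p_d(\Phi_S\Phi_S^\top)/q$ for all $\Phi$. On a $\rho$-regular task,

$$\|Q_{c^*}(\Phi_j)y_j\|_2\le4\alpha^2M^{-6}+\|\epsilon_j\|_2,\qquad|\operatorname{tr}Q_{c^*}(\Phi_j)-1|\le2\alpha^2M^{-6}.$$

Except with probability $\exp(-NL/8)$, the average of $\|\epsilon_j\|_2^2$ is at most $2N\nu\le\alpha^4M^{-12}$. If all tasks are regular, the minimum in (6) is then at most $29\alpha^4M^{-12}$. By Markov's inequality, all but $L/(8N)$ tasks satisfy

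$$\|Q_jy_j\|_2\le16\sqrt N\alpha^2M^{-6},\qquad\operatorname{tr}Q_j\ge1/2. \tag{13}$$

**Every active column is kept.** We use a small-ball argument in the style of Mendelson (2015). Call task $j$ *exceptional for $c$* if

$$\|Q_c(\Phi_j)y_j\|_2<\frac{\alpha}{16N^{3/2}}\,\|Q_c(\Phi_j)\Phi_{j,S}\|_F.$$

Fix $c$, condition on $\Phi_j$ and $\epsilon_j$, and write $G=Q_c(\Phi_j)\Phi_{j,S}$. If $G=0$, the task is not exceptional. Otherwise, the component of $Q_c(\Phi_j)y_j$ along the top left singular vector of $G$ is Gaussian. Its standard deviation is $\alpha\|G\|_2\ge\alpha\|G\|_F/\sqrt N$. So the task is exceptional with probability at most $1/(16N)$.

After squaring, the defining inequality is linear in $cc^\top$. These events therefore form a class of VC dimension $V\le4M^{2d}$. For independent observations, the expected largest deviation of an empirical frequency from its mean over such a class is $O(\sqrt{V\log L/L})$. This follows from symmetrization and Sauer's lemma (Devroye & Lugosi, 2001), neither of which needs identical distributions. Here the bound is $O(M^{-3/2})\le1/(32N)$.

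By the bounded differences inequality, except with probability $\exp(-L/(512N^2))$, every $c$ has at most $L/(8N)$ exceptional tasks. This includes $\hat c$. Together with (13), all but $L/(4N)$ tasks satisfy

$$\|Q_j\Phi_{j,S}\|_F\le256N^2\alpha M^{-6}\le\alpha M^{-3}.$$

Hence $S\subseteq\hat S$.

**Fewer than $N$ columns are kept.** Fix a set $I$ of $N$ columns. By (2), each column of $\Phi_{j,I}$ lies within $\alpha/(8N)$ of the span of the others with probability at most $1/(8N)$. The rows of $\Phi_{j,I}^{-1}$ have norms equal to the reciprocals of these distances. So with probability at least $7/8$,

$$\|\Phi_{j,I}^{-1}\|_2\le8N^{3/2}/\alpha. \tag{14}$$

By Hoeffding's inequality, except with probability $2^M\exp(-L/32)$, every $I$ satisfies (14) on at least three quarters of the tasks.

Suppose $\hat S$ contained such a set $I$. By (7), all its columns would pass the threshold simultaneously on at least three quarters of the tasks. One of these tasks would also satisfy (13) and (14). For that task,

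$$\tfrac12\le\operatorname{tr}Q_j\le\sqrt N\,\|Q_j\Phi_{j,I}\|_F\,\|\Phi_{j,I}^{-1}\|_2\le8N^{5/2}M^{-3}<\tfrac12,$$

a contradiction. Thus $|\hat S|<N$.

Since $L\ge M^6$, the three failure probabilities sum to at most $e^{-M}$. Forming and solving (6), and evaluating (7), take $M^{O(d)}$ arithmetic operations. ∎
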